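# ON THE EXACT THRESHOLD FOR THE GLOBAL CONVERGENCE OF AN $l_\infty$ PENALTY SQP ALGORITHM UNDER AN ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved global convergence of an $l_\infty$ penalty SQP algorithm under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ), for bounded iterates and uniformly bounded, uniformly positive definite matrices. We keep the last two hypotheses and replace EMFCQ by a local error bound together with the absence of infeasible stationary points. For gradients with modulus of continuity $s\log^a(e+1/s)$, $a\ge0$, a KKT accumulation point is then guaranteed if and only if $a\le 1/3$. For $a>1/3$, a single redundant constraint, active at one point, can make the iterates converge to a non-KKT point. This is a case of a necessary and sufficient condition that also allows logarithmic changes in the penalty increment and the update test. The stronger conclusion that every accumulation point is a KKT point fails even for $C^\infty$ data.

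AMS Mathematics Subject Classification: 90C30, 90C55, 65K05.

*Key words and phrases:* Sequential quadratic programming, penalty update, error bound, global convergence, counterexample.

## 1. Introduction

We study the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

with continuously differentiable data on $R^n$. Let $X$ be its feasible set, and put

$$p(x)=\max_i[g_i(x)]_+,\qquad \psi_\beta=f+\beta p .$$

The linearized constraints of the classical sequential quadratic programming (SQP) method can be inconsistent. Liu [7] therefore computes a direction $d^k$ from

$$\begin{array}{ll}\min&\langle f'(x^k),d\rangle+\frac12\langle H^kd,d\rangle+\beta_kt\\ \text{s.t.}&g_i(x^k)+\langle g_i'(x^k),d\rangle\le t\quad(i=1,\dots,m),\qquad t\ge0,\end{array}\tag{2}$$

and performs an Armijo search on $\psi_{\beta_k}$. With $\mu^k$ the multiplier of the first $m$ constraints, the penalty update is

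$$\beta_{k+1}=\begin{cases}\beta_k+\alpha(\beta_k),&\text{if }\ \beta_k\|d^k\|<\tau(\beta_k)\ \text{ and }\ \beta_k<\|\mu^k\|_1+\delta,\\ \beta_k,&\text{otherwise.}\end{cases}\tag{3}$$

In [7], $\alpha$ is a positive constant and $\tau\equiv1$; see also Solodov [12]. The matrices satisfy

**(A)** *$\rho_2E\succeq H^k\succeq\rho_1E$ for all $k$, where $\rho_2\ge\rho_1>0$.*

EMFCQ holds at $x$ if some $v$ satisfies $\langle g_i'(x),v\rangle<0$ whenever $g_i(x)\ge0$. At feasible points this is the usual MFCQ. By [7, Theorem 2.7], if (A) holds, EMFCQ holds everywhere and the iterates are bounded, then every accumulation point is a KKT point.

A redundant constraint such as $-x_1^2\le0$ destroys EMFCQ. We ask how much of the theorem survives under the following two conditions, called (EB) together.

**(EB1)** *If $p(x)>0$, some $v$ satisfies $\langle g_i'(x),v\rangle<0$ whenever $g_i(x)=p(x)$.*

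**(EB2)** *For each $\bar x\in X$ there is $\kappa>0$ such that $\operatorname{dist}(x,X)\le\kappa p(x)$ for all $x$ near $\bar x$.*

MFCQ at $\bar x$ implies the error bound in (EB2), by Robinson [11]. So EMFCQ on $R^n$ implies (EB). Moreover, (EB) is unaffected by adding a constraint function that is nonpositive everywhere.

When the penalty diverges, the usual SQP analyses yield an infeasible stationary point or a point where MFCQ fails; see [3, 4, 9]. Qi and Wei [10] obtained KKT limits for SQP under the constant positive linear dependence condition. Andreani et al. [2] identified cone continuity as the weakest condition under which limits of approximate KKT points are KKT points. That condition fails for $-x_1^2\le0$, so this approach does not cover (EB). The closest work known to us is that of Andreani, Haeser, Prado and Secchin [1]. They prove convergence of a safeguarded augmented Lagrangian method under the error bound, with locally Lipschitz derivatives; see also [6]. We know of no published analysis of (3) under (EB).

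Call $\phi:(0,\infty)\to(0,\infty)$ *slow* if there is $C$ such that

$$C^{-1}\le\phi(b')/\phi(b)\le C\quad\text{whenever } b\le b'\le\max\{4,b^2\}.$$

Every real power of $\log(e+b)$ is slow. Throughout, $\alpha$, $\tau$ and $L$ are slow, and $L\ge1$ is nondecreasing. The class $C^{1,L}$ consists of the functions $h$ that satisfy

$$\|h'(x)-h'(y)\|\le C\|x-y\|\,L(1/\|x-y\|)$$

on each bounded set, with $C$ depending on the set. Thus $L\equiv1$ means locally Lipschitz gradients. Write $\alpha_j=\alpha(2^j)$, $\tau_j=\tau(2^j)$ and $L_j=L(2^j)$.

We prove that, for bounded iterates under (A) and (EB), a KKT accumulation point is guaranteed for all $C^{1,L}$ problems **if and only if**

$$\sum_{j\ge1}\frac1{\alpha_j\,\tau_j^2\,L_j^3}=\infty\qquad\text{or}\qquad\inf_{j\ge1}\tau_jL_j=0.\tag{4}$$

In particular, under these hypotheses Liu's unchanged algorithm has a KKT accumulation point when the gradients are locally Lipschitz. No Hölder exponent below one suffices.

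Sections 2.1 and 2.2 give the algorithm and the sufficiency of (4). Section 2.3 proves necessity and shows that "one accumulation point" cannot become "every accumulation point". Section 3 has closing remarks. Our notation is as follows.

— $E$ is the identity matrix, $e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the Euclidean norm.

— $c$ and $C$ are positive constants that do not depend on the indices and may change between occurrences.

— $a\asymp b$ means $cb\le a\le Cb$.

## 2. Main results

### 2.1. Model of the algorithm

Eliminating $t$ from (2) shows that $d^k$ is the unique minimizer of

$$Q_k(h)=f(x^k)+\langle f'(x^k),h\rangle+\tfrac12\langle H^kh,h\rangle+\beta_k\max_i[g_i(x^k)+\langle g_i'(x^k),h\rangle]_+ .$$

Put $q_k=Q_k(0)-Q_k(d^k)$, which is $-\Delta_k$ in [7]. A feasible pair $(d^k,t^k)$ solves (2) exactly when some $\mu^k\ge0$ with $\|\mu^k\|_1\le\beta_k$ satisfies

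$$\begin{gathered}f'(x^k)+H^kd^k+\sum_i\mu_i^kg_i'(x^k)=0,\qquad t^k(\beta_k-\|\mu^k\|_1)=0,\\ \mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),d^k\rangle-t^k\big)=0\quad\text{for all }i.\end{gathered}\tag{5}$$

**Algorithm 1**

*Initial. Take $x^0\in R^n$, $\beta_0,\delta>0$, $\sigma\in(0,1/2)$, $\theta\in(0,1)$ and $k=0$.*

*Step 1. Select $H^k$ and solve (2) for $(d^k,t^k)$ and $\mu^k$. Stop if $(d^k,t^k)=0$.*

*Step 2. Let $\gamma_k$ be the largest $\gamma\in\{1,\theta,\theta^2,\dots\}$ with*

$$\psi_{\beta_k}(x^k+\gamma d^k)\le\psi_{\beta_k}(x^k)-\sigma\gamma q_k.$$

*Step 3. Put $x^{k+1}=x^k+\gamma_kd^k$, apply (3), increase $k$ and return to Step 1.*

The algorithm in [7] may omit constraints from (2), but its convergence theorem requires all of them from some iteration on. We start counting at that iteration. A run that stops does so at a KKT point, so we consider infinite runs.

Iterating the definition shows that a slow function satisfies $\phi(b)=b^{o(1)}$ as $b\to\infty$. It is also bounded above and away from zero on bounded sets. Hence the possible penalty values $b_0=\beta_0$, $b_{l+1}=b_l+\alpha(b_l)$ tend to infinity, and

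$$\#\{l:2^j\le b_l<2^{j+1}\}\asymp2^j/\alpha_j\quad\text{for large }j.\tag{6}$$

Define the increasing function $\Omega(s)=s\sup_{0<u\le s}uL(1/u)$, with $\Omega(0)=0$. Monotonicity of $L$ gives $\Omega(2s)\le4\Omega(s)$. For $s\le1$, we have $L(1/u)\le CL(1/s)$ when $s^2\le u\le s$, and $uL(1/u)\le C\sqrt u\le Cs$ when $u<s^2$. Thus $s^2\le\Omega(s)\le Cs^2L(1/s)$, and

$$\begin{gathered}\Omega(s+s')\le4\Omega(s)+4\Omega(s'),\qquad\Omega(s)=o(s)\ \text{ as }s\to0,\\ \Omega(s)\le Cs^2L(\beta)\quad\text{if }\beta^{-2}\le s\le1.\end{gathered}\tag{7}$$

### 2.2. Global convergence

In this subsection $f,g_i\in C^{1,L}$, conditions (A) and (EB) hold, and $\{x^k\}$ is bounded. Strong convexity of $Q_k$ and boundedness of the gradients give

$$\tfrac12\rho_1\|d^k\|^2\le q_k\le C\beta_k\|d^k\|.\tag{8}$$

By Taylor's formula there is a constant $K$ such that

$$|\psi_{\beta_k}(x^k+h)-Q_k(h)|\le K\beta_k\Omega(\|h\|)\quad\text{for }\|h\|\le1.\tag{9}$$

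By convexity, $Q_k(\gamma d^k)\le Q_k(0)-\gamma q_k$ for $0<\gamma\le1$. Such a $\gamma$ therefore passes the test of Step 2 whenever

$$\gamma\|d^k\|\le1\quad\text{and}\quad K\beta_k\Omega(\gamma\|d^k\|)\le(1-\sigma)\gamma q_k.\tag{10}$$

The first lemma uses Clarke's exact penalization argument [5].

**Lemma 2.1.** *Let $Z\subset X$ be compact and contain no KKT point. There is $c_0>0$ with the following property. If $y\in X$, $\operatorname{dist}(y,Z)\le c_0$ and $0<r\le c_0$, then some $w\in X$ satisfies $\|w-y\|\le r$ and $f(w)\le f(y)-c_0r$.*

*Proof.* Otherwise, along a sequence of integers $j\to\infty$, there are feasible $y_j\to\bar x\in Z$ and $r_j\to0$ such that $f(w)>f(y_j)-r_j/j$ for all $w\in X$ with $\|w-y_j\|\le r_j$. Let $w_j$ minimize

$$F_j(w)=f(w)+\|w-y_j\|^2/(jr_j)$$

over these $w$. Then $\|w_j-y_j\|<r_j$, and $\|F_j'(w_j)-f'(w_j)\|\le2/j$.

For large $j$, the function $F_j$ is Lipschitz near $w_j$ with constant $M=\|f'(\bar x)\|+1$. If $x$ is near $w_j$ and $\pi$ is a nearest point of $X$ to $x$, then (EB2) at $\bar x$ gives

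$$F_j(w_j)\le F_j(\pi)\le F_j(x)+M\kappa p(x).$$

So $w_j$ is an unconstrained local minimizer of $F_j+M\kappa p$. Hence $F_j'(w_j)+\sum_i\mu_ig_i'(w_j)=0$ for some $\mu\ge0$ with $\|\mu\|_1\le M\kappa$ and $\mu_ig_i(w_j)=0$. In the limit $\bar x$ is a KKT point, a contradiction. □

Let $\mathcal U=\{k:\beta_{k+1}>\beta_k\}$, and let $Z$ be the set of accumulation points of $\{x^k\}_{k\in\mathcal U}$. If $\mathcal U$ is infinite, then $\beta_k\to\infty$ and

$$\|d^k\|<\tau(\beta_k)/\beta_k=\beta_k^{-1+o(1)}\qquad(k\in\mathcal U).\tag{11}$$

**Lemma 2.2.** *If $\mathcal U$ is infinite, then $p(x^k)\to0$ and $\sum_k\gamma_kq_k<\infty$.*

*Proof.* Suppose $\bar x\in Z$ is infeasible. By (EB1), some $h$ satisfies $\max_i[g_i(\bar x)+\langle g_i'(\bar x),h\rangle]_+<p(\bar x)$. Along a subsequence of $\mathcal U$ we then have $q_k\ge Q_k(0)-Q_k(h)\ge c\beta_k-C$. This contradicts (8) and (11). So $Z\subset X$, and by compactness (EB2) holds near $Z$ with a single $\kappa$.

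Let $k\in\mathcal U$ be large. Apply (9) to the step from $x^k$ to a nearest feasible point. Since $p(x^k)\to0$ along $\mathcal U$, we get

$$q_k\ge(\beta_k-C)p(x^k)-K\beta_k\Omega(\kappa p(x^k))\ge\tfrac12\beta_kp(x^k).$$

Step 2 now gives $\beta_kp(x^{k+1})\le2q_k+C\|d^k\|$. The penalty update therefore raises the merit value by

$$\alpha(\beta_k)p(x^{k+1})\le\beta_k^{-1+o(1)}q_k+\beta_k^{-2+o(1)}.$$

If $\gamma_k=1$, the first term is at most $\sigma\gamma_kq_k/2$. If $\gamma_k<1$, then (10) fails for $\gamma=1$, so $q_k\le\beta_k^{-1+o(1)}$ by (7) and (11). In both cases

$$\psi_{\beta_{k+1}}(x^{k+1})\le\psi_{\beta_k}(x^k)-\tfrac12\sigma\gamma_kq_k+\beta_k^{-3/2}.$$

For $k\notin\mathcal U$ this holds without the last term. By (6), $\sum_{k\in\mathcal U}\beta_k^{-3/2}<\infty$. As $f(x^k)$ is bounded, summation shows that $\sum\gamma_kq_k$ is finite and $\beta_kp(x^k)$ is bounded. □

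The next lemma bounds from below the progress made at a penalty increase near non-KKT points.

**Lemma 2.3.** *Suppose that $\mathcal U$ is infinite and $Z$ contains no KKT point. For large $k\in\mathcal U$, write $\beta=\beta_k$, $\tau=\tau(\beta)$ and $L=L(\beta)$. Then*

$$q_k\ge\frac c{\beta L},\qquad\tau L\ge c,\qquad\gamma_k\ge\frac c{\tau^2L^2}.$$

*Proof.* Put $D=\tau/\beta$ and $r=\varepsilon/(\beta L)$. For large $k$, (7) gives $\beta\Omega(r)\le C\varepsilon r$, with $C$ independent of $\varepsilon$. Fix $\varepsilon>0$ so small that $16K\beta\Omega(r)\le c_0r/2$.

Let $x$ be either $x^k$ or $x^k+d^k$, so that $\operatorname{dist}(x,Z)\to0$. Lemma 2.1, applied at a nearest feasible point, gives $w\in X$ with

$$\|w-x\|\le\kappa p(x)+r,\qquad f(w)\le f(x)+Cp(x)-c_0r .$$

For large $k$ we have $(\beta-C)p(x)\ge16K\beta\Omega(\kappa p(x))$, and hence

$$\psi_\beta(x)-\psi_\beta(w)-4K\beta\Omega(\|w-x\|)\ge c_0r/2.\tag{12}$$

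For $x=x^k$, (9) and (12) give $q_k\ge Q_k(0)-Q_k(w-x^k)\ge c_0r/2$. This is the first estimate.

For $x=x^k+d^k$, we use $\|w-x^k\|\le D+\|w-x\|$ and obtain

$$0\ge Q_k(d^k)-Q_k(w-x^k)\ge c_0r/2-5K\beta\Omega(D).$$

Since $\beta\Omega(D)\le C\tau^2L/\beta$, the second estimate follows.

Finally, for $\beta^{-1/2}\le\gamma\le1$ we have $\beta\Omega(\gamma D)\le C\gamma^2\tau^2L/\beta$. By the first estimate, (10) holds for such $\gamma$ if $\gamma\le\bar\gamma:=c'/(\tau L)^2$, where $c'$ is a small constant. By the second, we may assume $\bar\gamma\le1$. For large $k$ we have $\theta\bar\gamma\ge\beta^{-1/2}$, so $\gamma_k\ge\theta\bar\gamma$. □

**Theorem 2.4.** *Let $f,g_i\in C^{1,L}$, let (A) and (EB) hold, and let Algorithm 1 generate a bounded sequence.*

*(i) Every accumulation point is feasible, and it is a KKT point if MFCQ holds there.*

*(ii) If (4) holds, at least one accumulation point is a KKT point.*

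*Proof.* Suppose first that $\mathcal U$ is finite; here we argue as in [7]. Then $\beta_k$ is eventually constant, $\sum\gamma_kq_k<\infty$, and $d^k$ is bounded by (8). By (10), $\gamma_k$ is bounded away from zero on any subsequence on which $q_k$ is. Hence $q_k\to0$ and $d^k\to0$. The first test in (3) is eventually passed, so the second fails. Thus $\|\mu^k\|_1\le\beta_k-\delta$ and $t^k=0$. Taking limits in (2) and (5) shows that every accumulation point is a KKT point.

Now let $\mathcal U$ be infinite.

(i) An accumulation point $\bar x$ is feasible by Lemma 2.2. We claim that $(x^k,d^k)\to(\bar x,0)$ along a subsequence. Otherwise there is $\varepsilon>0$ such that $\|d^k\|\ge\varepsilon$ for all large $k$ with $\|x^k-\bar x\|\le\varepsilon$. For these $k$, (8) gives

$$\|x^{k+1}-x^k\|\le2\gamma_kq_k/(\rho_1\varepsilon).$$

These lengths are summable, so the sequence eventually stays within $\varepsilon$ of $\bar x$. This contradicts (11) and proves the claim.

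Along the subsequence, $\mu_i^k=0$ eventually if $g_i(\bar x)<0$. If MFCQ holds at $\bar x$, multiplying the first equation of (5) by an MFCQ direction shows that $\mu^k$ is bounded. So $\bar x$ is a KKT point.

(ii) Suppose $Z$ contains no KKT point. Lemmas 2.2 and 2.3, together with (6), give $\inf_j\tau_jL_j>0$ and, for some $j_0$,

$$\infty>\sum_{k\in\mathcal U}\gamma_kq_k\ge c\sum_{j\ge j_0}\frac{2^j}{\alpha_j}\cdot\frac1{2^j\tau_j^2L_j^3}.$$

Thus (4) fails. □

### 2.3. Counterexamples

Fix an even $C^\infty$ function $\chi:R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-3/4,3/4)$. Put

$$\lambda(\beta)=\max\{\beta-\delta/2,\ \beta/2\}.$$

We first note that a constraint which is inactive at $x^k$ can still dictate the step.

**Lemma 2.5.** *Let $H^k=E$ and $d\in R^n$. Suppose that $g_1$ agrees near $x^k$ with*

$$P_k(x)=\langle-f'(x^k)-d,\ x-x^k-d\rangle/\lambda(\beta_k),\tag{13}$$

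*and that $g_i(x^k)+\langle g_i'(x^k),d\rangle\le0$ for $i\ge2$. Then $(d,0)$ solves (2), with a multiplier $(\lambda(\beta_k),0,\dots,0)$ that passes the second test in (3). Moreover, $P_k(x^k)<0$ exactly when*

$$\langle f'(x^k)+d,d\rangle<0.\tag{14}$$

*Proof.* Substitute in (5), using $P_k(x^k+d)=0$ and $0<\lambda(\beta)<\beta<\lambda(\beta)+\delta$. The last assertion follows from (13). □

To check smoothness on the line we use the following test. Suppose $h\in C^1(R)$ and, for every large $b$, the line splits into two closed half-lines such that

$$h'\text{ is }CL(b)\text{-Lipschitz on one, and }|h'|\le Cb^{-1/2}\text{ on the other.}\tag{15}$$

Then $h\in C^{1,L}$: for two points at small distance $s$, take $b=s^{-2}$.

**Lemma 2.6.** *Let $A_i\uparrow0$ and $0<M_i\uparrow\infty$ for $i\ge0$, with $M_{i+1}\le CM_i$ and $A_{i+1}-A_i\asymp1/(M_iL(M_i))$. There is $G\in C^{1,L}(R)$, negative for $u<0$ and zero for $u\ge0$, such that*

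$$G(u)=\ell_i(u):=(u-A_{i+1})/M_i$$

*on the first half of $[A_i,A_{i+1}]$ and the last quarter of the preceding interval. Also $G=\ell_0$ for $u\le A_0$.*

*Proof.* On $[A_i,A_{i+1}]$ put

$$G=\chi(v)\ell_i+(1-\chi(v))\ell_{i+1},\qquad v=\frac{u-A_i}{A_{i+1}-A_i}.$$

The pieces are negative and join smoothly. On this interval $|\ell_i|,|\ell_{i+1}|\le C(A_{i+1}-A_i)/M_i$. Hence $|G'|\le C/M_i$ and $|G''|\le CL(M_i)$ there. Both $G$ and $G'$ tend to zero at $0$, so $G\in C^1$. Splitting the line at the first $A_i$ with $M_i\ge b$ gives (15). □

Our first example is simple. It works for an interval of starting points and for all matrices satisfying (A).

**Problem 1.** Use Liu's rule, so that $\alpha$ is constant and $\tau\equiv1$. Let $L(b)=\log^2(e+b)$ and

$$M_k=\beta_0+k\alpha,\qquad A_k=-\sum_{l\ge k}\frac{\varepsilon}{M_lL(M_l)},\qquad0<\varepsilon<\min\Big\{1,\frac\delta{\rho_2},\frac{\beta_0}{\rho_2}\Big\}.$$

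With $G$ from Lemma 2.6, consider

$$\min\ -u\quad\text{s.t.}\quad G(u)\le0,\quad u-1\le0 .$$

This problem satisfies (EB), and its only KKT point is $1$. Suppose $x^k$ is in the first half of $[A_k,A_{k+1}]$ and $\beta_k=M_k$. Then (5) gives

$$d^k=A_{k+1}-x^k,\qquad t^k=0,\qquad\mu^k=\big((1-H^kd^k)M_k,\ 0\big).$$

The unit step is accepted. Both tests in (3) are passed because $M_kd^k\le\varepsilon$. By induction, $x^k\to0$ for every $x^0$ in the first half of $[A_0,A_1]$.

To reach the exact threshold we add a sideways component to the direction, and a curved constraint that forces short steps. This is the mechanism of the Maratos effect [8].

**Theorem 2.7.** *Suppose that (4) fails, and fix any $\beta_0,\delta,\sigma,\theta$. There is a problem in $R^3$, with a linear objective, three $C^{1,L}$ constraints and a compact feasible set, such that:*

*(i) (EB) holds, and EMFCQ holds at every $x\ne0$;*

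*(ii) from a suitable $x^0$, Algorithm 1 with $H^k=E$ generates feasible iterates converging to $0$, which is not a KKT point;*

*(iii) at every iteration the multiplier is unique and both tests in (3) are passed.*

*Proof.* Write $x=(u,y,z)$ and let $f(x)=-u$. We prescribe a run with $\beta_k=b_k$, and then build constraints that produce it. The constants $\varepsilon$ (small), $\Lambda$ (large) and $j_0$ (large) are fixed in this order.

*The run.* Since $\inf\tau_jL_j>0$, we can choose powers $\Gamma_j$ of $\theta$ with $\Gamma_j\le1/8$ and $\Gamma_j\asymp(\tau_jL_j)^{-2}$. Put

$$r_j=\frac{\varepsilon2^{-j}}{L_j},\qquad D_j=\varepsilon\tau_j2^{-j},\qquad Y_j=2\sum_{l\ge j}(D_l+D_{l+1}),\qquad N_j=\Big\lfloor\frac1{8\Gamma_j}\Big\rfloor .$$

Then $r_j,D_j,Y_j$ are all of size $2^{-j+o(j)}$, while $\Gamma_j,N_j$ are of size $2^{o(j)}$.

Call $\{k:2^j\le b_k<2^{j+1}\}$ *stage* $j$. By (6), each stage $j\ge j_0$ can be cut into blocks of between $N_j$ and $2N_j$ consecutive indices. Number all these blocks $i=0,1,\dots$ in order. Give each block of stage $j$ an interval of length $r_j$. The total length is at most

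$$C\sum_{j\ge j_0}\frac{2^j}{\alpha_j}\Gamma_jr_j\le C\sum_{j\ge j_0}\frac1{\alpha_j\tau_j^2L_j^3}<\infty .$$

We can therefore place the intervals end to end as $[A_i,A_{i+1}]$, with $A_i\uparrow0$.

A block $i$ of stage $j$ starts at $(A_i,Y_j,0)$. At each of its indices except the last, take

$$d^k=(A_{i+1}-u_k,\ \pm D_j,\ 0),\qquad\gamma_k=\Gamma_j .$$

The signs alternate, beginning with $+$, so $y_k$ alternates between the ends of $J_j=[Y_j,Y_j+\Gamma_jD_j]$. At the last index take $\gamma_k=1$, and let $d^k$ lead to the start of the next block.

Since $(1-\Gamma_j)^{2N_j}\ge3/4$, throughout the block we have

$$\tfrac34r_j\le d_1^k=A_{i+1}-u_k\le r_j.\tag{16}$$

Also $\|d^k\|\le CD_j$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ this gives $b_k\|d^k\|<\tau(b_k)$. For large $j_0$ it gives $\|d^k\|^2<d_1^k$, which is (14).

Let $k_0$ be the first index of stage $j_0$. For $k<k_0$ put $x^k=x^{k_0}-(k_0-k)he_1$, $d^k=he_1$ and $\gamma_k=1$. For small $h>0$ the same two inequalities hold. With $j_0$ large and $h$ small, all $x^k$ and $x^k+d^k$ lie in the open unit ball. Clearly $x^k\to0$.

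*The redundant constraint.* Let $M_i$ be the value of $b_k$ at the start of block $i$. Take $G$ from Lemma 2.6 and put

$$G_0(x)=G(u)-[u]_+^2-(y^2+z^2)^2 .$$

This $C^{1,L}$ function is negative except at $0$. With $P_k$ given by (13) for $d=d^k$, define

$$g_1=G_0+\sum_k\chi(\|x-x^k\|/\varrho_k)\,(P_k-G_0).\tag{17}$$

For $k>k_0$ in stage $j$, take $\varrho_k=2^{-5j/4}$. Take the finitely many other radii sufficiently small. By (16), $u_{k+1}-u_k\ge\frac34\Gamma_jr_j=2^{-j+o(j)}$. So for large $j_0$ the balls $\|x-x^k\|\le\varrho_k$ are disjoint and lie in $\{u<0\}$.

On the ball of an index $k>k_0$ in block $i$, we have $G=\ell_i$ and

$$P_k(x)=\big[(u-A_{i+1})-\langle d^k,x-x^k-d^k\rangle\big]/\lambda(b_k).$$

Here $u-A_{i+1}\le-r_j/2$, and the inner product has absolute value at most $2^{-2j+o(j)}$. So $P_k<0$ on this ball. On the remaining small balls the same follows from (14). On each ball $g_1$ is a convex combination of $P_k$ and $G_0$. Therefore $g_1<0$ except at $0$, where $g_1=0$.

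To check smoothness, note that on the ball of $k>k_0$,

$$P_k-G_0=\Big(\frac1{\lambda(b_k)}-\frac1{M_i}\Big)(u-A_{i+1})-\frac{\langle d^k,x-x^k-d^k\rangle}{\lambda(b_k)}+(y^2+z^2)^2 .$$

We have $|\lambda(b_k)-M_i|\le\delta+CN_j\alpha_j\le2^{o(j)}$. Hence $|P_k-G_0|\le2^{-3j+o(j)}$ there, and its first two derivatives are bounded by $2^{-2j+o(j)}$. The $k$th term of (17) thus has a Hessian of norm at most $2^{-j/2+o(j)}$.

The terms of (17) have disjoint supports, shrinking radii and uniformly bounded Hessians. Their sum therefore converges in $C^1$ and has a Lipschitz gradient. So $g_1\in C^{1,L}$. Since $0$ maximizes $g_1$, we have $g_1'(0)=0$.

*The curved constraint.* Put

$$W(y)=\Lambda\sum_{j\ge j_0}L_j\operatorname{dist}(y,J_j)^2\,\chi\Big(\frac{y-Y_j}{2D_j}\Big).$$

The $j$th term is supported inside $[Y_j-2D_j,Y_j+2D_j]$. These intervals lie end to end and approach $0$. On the $j$th, $|W'|\le CL_jD_j\le C2^{-j/2}$, and $W'$ is $CL_j$-Lipschitz. Thus $W'(0)=0$, and $W\in C^{1,L}$ by (15). Since $2^jL_j\Gamma_jD_j^2\asymp\varepsilon r_j$, we can fix $\Lambda$, independently of $j_0$, so that

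$$\Lambda(1-\theta)^22^jL_j\Gamma_jD_j^2>r_j\quad\text{for all }j.\tag{18}$$

The required example is

**Problem 2.**

$$\min\ -u\quad\text{s.t.}\quad g_1(x)\le0,\quad g_2(x)=z+W(y)\le0,\quad g_3(x)=\|x\|^2-1\le0 .$$

*Proof of (i).* The pair $(g_2,g_3)$ satisfies EMFCQ everywhere. If $\|x\|<1$, use $v=-e_3$. Otherwise use $v=-x-e_3/2$. Then $\langle g_3'(x),v\rangle=-2\|x\|^2-z<0$. If also $g_2(x)\ge0$, then for large $j_0$,

$$\langle g_2'(x),v\rangle\le W(y)-yW'(y)-\tfrac12<0 .$$

Since $g_1\le0$, with equality only at $0$, assertion (i) follows.

*Proof of (ii) and (iii).* The origin is not a KKT point, because $f'=-e_1$ while the active gradients are $0$ and $e_3$.

Each prescribed $x^k$ is feasible, with $g_2(x^k)=0$ and $g_2'(x^k)=e_3$. The linearization of $g_3$ at $d^k$ is at most $g_3(x^k+d^k)<0$. Suppose the algorithm has reached $x^k$ with $\beta_k=b_k$. By Lemma 2.5 it computes $d^k$. The multiplier is unique because $g_1'(x^k)$ and $e_3$ are independent. Both tests in (3) are passed.

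The prescribed $\gamma_k$ is acceptable, since $\psi_{\beta_k}$ falls by $\gamma_kd_1^k\ge\gamma_kq_k$. If $\gamma_k=\Gamma_j$, consider a larger trial value $\gamma$, so that $\Gamma_j/\theta\le\gamma\le1$. The $y$-coordinate of the trial point is within $D_j$ of $Y_j$. Its distance from $J_j$ is $(\gamma-\Gamma_j)D_j\ge(1-\theta)\gamma D_j$. By (16) and (18),

$$\psi_{\beta_k}(x^k+\gamma d^k)-\psi_{\beta_k}(x^k)\ge-\gamma r_j+2^j\Lambda L_j(1-\theta)^2\gamma^2D_j^2>0 .$$

So $\gamma$ is rejected. By induction the algorithm generates the prescribed run. □

**Corollary 2.8.** *For bounded runs under (A) and (EB), a KKT accumulation point is guaranteed on all $C^{1,L}$ problems if and only if (4) holds. In particular:*

*(i) If $\alpha,\tau,L$ are constant multiples of the powers $a_1,a_2,a_3$ of $\log(e+b)$, with $a_3\ge0$, the condition is*

$$a_1+2a_2+3a_3\le1\quad\text{or}\quad a_2+a_3<0.$$

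*For Liu's rule it reads $a_3\le1/3$.*

*(ii) If the test on $\|d^k\|$ is deleted from Liu's rule, the guarantee fails even for locally Lipschitz gradients.*

*Proof.* The criterion and (i) follow from Theorems 2.4 and 2.7. For (ii), apply Theorem 2.7 with constant $\alpha$, $L\equiv1$ and $\tau(b)=\log(e+b)$. By its part (iii), deleting the test does not change the run. □

Finally, no amount of smoothness restores the full conclusion of [7].

**Theorem 2.9.** *For any slow $\alpha,\tau$ and any $\beta_0,\delta,\sigma,\theta$, there is a $C^\infty$ problem in $R^2$ satisfying (EB) on which Algorithm 1, with $H^k=E$, has a bounded run with a non-KKT accumulation point.*

*Proof.* The run alternates between slow passages, which raise the penalty, and excursions towards $(0,1)$. Choose $\phi\in C^\infty(R)$ with $\phi(0)=0$ and $\phi'\ge0$, where $\phi'$ vanishes exactly on $(-\infty,0]\cup\{2^{-j}:j\ge1\}$. Let

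$$f_0(u,y)=\zeta\,(\phi(u)+uy^2),$$

with $\zeta>0$ so small that $\|f_0''\|\le1/2$ on $[0,1]^2$. Fix $2^{-j-1}<\xi_j'<\xi_j<2^{-j}$ for $j\ge1$, and put $\xi_0'=1$.

*Excursions.* For $0\le s\le1$ put $y(s)=\sin\pi s$, and define $u(s)\in(0,\xi_j]$ by

$$f_0(u(s),y(s))=(1-s)f_0(\xi_j,0)+sf_0(\xi_j',0).$$

There is a unique solution because $f_0(\cdot,y)$ increases strictly on $[0,\xi_j]$, from $0$ to at least $f_0(\xi_j,0)$. The curve is smooth because $\partial_uf_0>0$ along it.

Divide the parameter interval into $N$ equal parts, with $N$ even. Each resulting step $d$ has $\langle f_0',d\rangle=-c_j/N+O(N^{-2})$, with $c_j>0$, and $\|d\|^2=O(N^{-2})$. So (14) holds for $f_0$ when $N$ is large. These steps form *excursion* $j$. It goes from $(\xi_j,0)$ to $(\xi_j',0)$ through a point with $y=1$.

The excursion points and the points $(2^{-j},0)$ are distinct, and accumulate only on $u=0$. Surround them by disjoint closed discs in $\{u>0\}$, so small that:

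— discs centred off the axis $y=0$ miss that axis;

— the disc at $(\xi_j,0)$ has radius less than the minimum of $\partial_uf_0$ on it;

— at the start of each excursion step, the function (13), formed with $f_0$, is negative on the disc.

The last requirement does not depend on the penalty. The *cutoff* of a disc with centre $x'$ and radius $\varrho$ is $\chi(\|x-x'\|/\varrho)$. Multiply each of these functions (13) by the cutoff of its disc. The product is a fixed smooth function divided by $\lambda(\beta_k)$. Choose $\bar\beta_j$ so that the $C^j$ norms of the products for excursion $j$ sum to at most $2^{-j}$ whenever all its penalties are at least $\bar\beta_j$.

*Passages.* Let $h_j$ be $u-2^{-j}$ times the cutoff of the disc at $(2^{-j},0)$. Unit gradient steps for $f_0+\varepsilon h_j$ preserve the axis and act on it by

$$T_\varepsilon(u)=u-\partial_u(f_0+\varepsilon h_j)(u,0).$$

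The map $T_0$ is increasing on $[0,1]$, and the $T_0$-orbit of $\xi_{j-1}'$ decreases to $2^{-j}$. By continuity, for all small $\varepsilon$ the $T_\varepsilon$-orbit makes, before reaching $2^{-j}$, at least $\bar\beta_j/\inf_{(0,\bar\beta_j]}\alpha$ steps shorter than $(\inf_{(0,\bar\beta_j]}\tau)/\bar\beta_j$.

For small $\varepsilon>0$ we have $T_\varepsilon(u)\le u$ everywhere, strictly on $[\xi_j,\xi_{j-1}']$. Hence $T_\varepsilon^l(\xi_{j-1}')<\xi_j<T_0^l(\xi_{j-1}')$ for some $l$. By the intermediate value theorem, there are arbitrarily small $\varepsilon_j>0$ whose orbit reaches $\xi_j$ exactly. Choose one with $\|\varepsilon_jh_j\|_{C^{j+1}}\le2^{-j-2}$, and call this finite orbit *passage* $j$.

Concatenate passage 1, excursion 1, passage 2, and so on. This gives a sequence $x^k\in[0,1]^2$; put $d^k=x^{k+1}-x^k$. Define $\beta_k$ by (3), treating the second test as passed. The short steps ensure that $\beta_k\ge\bar\beta_j$ throughout excursion $j$.

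*The data.* No passage step starts in the disc at $(\xi_j,0)$, since such a step would overshoot $\xi_j$. We can therefore give the starting points of passage steps new disjoint discs in $\{u>0\}$ that miss the discs of all excursion steps. For a passage step put

$$P_k(x)=\eta_k\langle d^k,x-x^{k+1}\rangle,\qquad\eta_k>0,$$

and shrink its disc until $P_k<0$ there. For an excursion step let $P_k$ be the function (13) used above. Let $\chi_k$ be the cutoff of the disc of step $k$. Choose the $\eta_k$ so that the $C^{j+1}$ norms of $(1+\lambda(\beta_k))\chi_kP_k$ over passage $j$ sum to at most $2^{-j-2}$. Consider

**Problem 3.**

$$\begin{array}{ll}\min&f=f_0+\sum_j\varepsilon_jh_j-\sum_{k\text{ in a passage}}\lambda(\beta_k)\chi_kP_k\\[2pt] \text{s.t.}&g_1=\sum_k\chi_kP_k\le0,\qquad g_2=\|x\|^2-4\le0 .\end{array}$$

All the series converge with all their derivatives, and $\|f''\|\le1$ on $[0,1]^2$. Since $g_1\le0$ everywhere, (EB) holds.

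At a passage step, $-f'(x^k)-d^k=\lambda(\beta_k)\eta_kd^k$. At an excursion step, $f'(x^k)=f_0'(x^k)$. Lemma 2.5 thus applies at every step. The multiplier is unique, because only the linearization of $g_1$ is active and $g_1'(x^k)\neq0$. The Hessian bound gives $f(x^{k+1})\le f(x^k)-q_k$, so the unit step is accepted. Hence Algorithm 1 generates $\{x^k\}$.

This sequence accumulates at $(0,1)$. There $f'=(\zeta,0)$, $g_1'=0$ and $g_2<0$, so $(0,1)$ is not a KKT point. □

## 3. Concluding remarks

For bounded runs under (A) and (EB), condition (4) decides whether a KKT accumulation point is guaranteed. Other accumulation points need not be KKT points, even for $C^\infty$ data.

In Theorem 2.4(ii), (EB2) cannot be replaced by Abadie's constraint qualification. Consider the cusp problem $\min -u$ subject to $u^3-y^2\le0$. It satisfies (EB1) and Abadie's condition, since the constraint gradient vanishes only at the origin, where the tangent cone is $R^2$. With $H^k=E$, a run started on the axis $y=0$ stays there, and that axis has no KKT point. The run is bounded: (5) gives $\min\{1,-u_k/3\}\le d_1^k\le1$, and $d_1^k\le0$ when $u_k\ge(3\beta_0)^{-1/2}$.

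Our results concern rule (3) with slow $\alpha$ and $\tau$, and say nothing about other penalty updates. Problems 2 and 3 use one prescribed starting point and identity matrices. Failure from an interval of starting points, for all matrices satisfying (A), is proved only for the modulus $s\log^2(e+1/s)$ of Problem 1.
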